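# Tower-type Rank Bounds for Sylvester-like Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbf R^{m\times m}$, $B\in\mathbf R^{n\times n}$ and $F\in\mathbf R^{m\times n}$, the Sylvester-like variational inequality asks for a matrix $X$ with

$$X\ge 0,\qquad W=AX+XB-F\ge 0,\qquad \langle X,W\rangle=0. \tag{1}$$

Inequalities are entrywise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. We ask how well $X$ can be approximated in low rank, under the assumptions

$$A+A^\top\succeq0,\qquad B=B^\top,\qquad \operatorname{spec}(B)\subset[1,\kappa],\qquad \kappa>1. \tag{2}$$

Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $F$ of rank one we prove the following.

- The rank needed for error $\varepsilon\|F\|$ is bounded independently of $m$, $n$ and $A$. Its worst case is a tower of twos of height $\log(1/\varepsilon)/\log(1/q)+O_\kappa(1)$ (Theorems 1 and 2). The extremal matrices $A$ are symmetric, with $\|A\|_2=O_\kappa(m^2)$.
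- The factor $q$ per step is optimal among the uniformly stable alternating direction schemes defined below, even if they know all the data in advance (Theorem 3).
- Even when $B=A$ has spectrum in $[1,\kappa]$, the trivial singular value bound $\sigma_k(X)\le k^{-1/2}\|F\|$ is sharp up to a power of $\log k$ (Theorem 4).

Zheng [11] studies (1) in matrix form, since vectorization is costly in storage and work. That paper gives convergence conditions for the alternating direction implicit (ADI) iteration of Lin and Cryer [7] and proposes a projection method. Both methods store all of $X$.

For the equation $AX+XB=F$ this is unnecessary, because the singular values of $X$ decay exponentially [10]. If (2) holds, $A$ is symmetric and $F$ has rank one, the Zolotarev bounds of Beckermann and Townsend [1, Theorem 2.1 and the proof of Corollary 4.2] give

$$\sigma_{j+k}(X)\le 4\exp\big(-\pi^2k/\log(16\kappa)\big)\,\sigma_j(X),$$

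whatever the size of $\|A\|_2$. So rank $O(\log(16\kappa)\log(4/\varepsilon))$ suffices, and ADI with optimal shifts reaches this accuracy in as many steps. Our results show that neither improvement carries over to (1) on the class (2). We know of no earlier worst-case rank bounds for (1).

Several ingredients are borrowed. Algorithm 1 below is the splitting of Lions and Mercier [8], and its rate $q$ is known [3]. Bounding singular values by weighing the rank growth of an iteration against its contraction is the approach of Kressner and Uschmajew [6] for linear problems. Our main example combines a geometrically decaying chain, as in Nesterov's hard quadratic [9], with the polynomial incidence matrices of Kautz and Singleton [5] and DeVore [2]. Exponential growth from level to level also drives Gowers's lower bound for the regularity lemma [4].

Denote

$$d_k(X)=\min_{\operatorname{rank}Y\le k}\|X-Y\|,\qquad \operatorname{tow}(0)=1,\qquad \operatorname{tow}(j+1)=2^{\operatorname{tow}(j)},$$

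and let $\log^*x$ be the least $j\ge0$ with $\operatorname{tow}(j)\ge x$. Under (2) we have $\langle Y,AY+YB\rangle\ge\|Y\|^2$, so (1) has a unique solution. The solutions $X,X'$ for right-hand sides $F,F'$ satisfy $\langle X-X',W-W'\rangle\le0$. Hence

$$\|X-X'\|\le\|F-F'\|,\qquad \|X\|\le\|F\|. \tag{3}$$

First, we prove the upper bound. Let $r=\sqrt\kappa$, and let $\Phi(z)$ be the solution $y$ of

$$y\ge0,\qquad (A+rI)y-z\ge0,\qquad y^\top\big((A+rI)y-z\big)=0 .$$

As in (3), $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge r\|\Phi(z)-\Phi(z')\|^2$. Therefore $R(z)=2r\Phi(z)-z$ is nonexpansive. It is also positively homogeneous. We apply these maps to matrices column by column.

Put $K=(B+rI)^{-1}(B-rI)$, so that $\|K\|_2\le q$. If $X$ solves (1) and $Z=F-X(B-rI)$, then $X=\Phi(Z)$, and so $R(Z)=X(B+rI)-F$. This gives

$$Z=F(I-K)-R(Z)K,\qquad X=(F+R(Z))(B+rI)^{-1},\qquad \|Z\|\le\frac{1+q}{1-q}\|F\|=r\|F\|. \tag{4}$$

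---

**Algorithm 1** Peaceman–Rachford splitting for (1)

1: Set $Z^{(0)}=0$

2: **for** $s=1,\dots,t$ **do** $Z^{(s)}=F(I-K)-R(Z^{(s-1)})K$

3: Output $(F+R(Z^{(t)}))(B+rI)^{-1}$

---

By (4), the output is within $q^t\|F\|$ of $X$. The next two lemmas control the growth of rank along such an iteration.

**Lemma 1** *Let $\Psi$ be a positively homogeneous nonexpansive map, applied to each column of a matrix $Z$. If $k\ge1$, $0<\delta\le1$ and $N=\lfloor(3/\delta)^k\rfloor$, then $d_N(\Psi(Z))\le d_k(Z)+\delta\|Z\|$.*

*Proof.* Let $Y$ be a best rank-$k$ approximation of $Z$, so $\|Y\|\le\|Z\|$. The unit sphere of its column space has a $\delta$-net of at most $(1+2/\delta)^k$ points. Replace each nonzero column $y$ by $\|y\|$ times a net point nearest to $y/\|y\|$. The resulting matrix $Y'$ satisfies $\|Y-Y'\|\le\delta\|Z\|$. By homogeneity, every column of $\Psi(Y')$ is a multiple of one of at most $N$ vectors. Finally, $\|\Psi(Z)-\Psi(Y')\|\le\|Z-Y'\|$. ∎

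**Lemma 2** *If $D\ge2$, $k_0\le D$ and $k_{t+1}\le D^{(t+1)k_t}$, then $k_t\le\operatorname{tow}(t+\log^*D+2)$.*

*Proof.* Call the right-hand side $T_t$. We have $T_0\ge2^{2^D}\ge4D^2$ and $T_{t+1}\ge4T_t$. Thus $\sqrt{T_t}\ge2^{t+1}D\ge2(t+1)\log_2D$. Now $k_0\le\sqrt{T_0}$, and $k_t\le\sqrt{T_t}$ implies $k_{t+1}\le2^{T_t/2}=\sqrt{T_{t+1}}$. ∎

**Theorem 1** *Suppose that (2) holds and $\operatorname{rank}F=\nu\ge1$. For every $k\ge1$, the solution of (1) satisfies*

$$d_k(X)\le3\,q^{\,\log^*k-\log^*(4\nu/q)-4}\,\|F\| .$$

*Proof.* Put $\delta_t=(q/2)^t$, $k_0=1$ and $k_{t+1}=\nu+\lfloor(3/\delta_t)^{k_t}\rfloor$. By (4) and Lemma 1,

$$d_{k_{t+1}}(Z)\le q\big(d_{k_t}(Z)+\delta_t\|Z\|\big),\qquad d_{k_{t+1}}(X)\le\frac{d_{k_t}(Z)+\delta_t\|Z\|}{1+r}.$$

Iterating the first inequality gives

$$d_{k_t}(Z)+\delta_t\|Z\|\le q^t\Big(1+\sum_{s=0}^t2^{-s}\Big)\|Z\|\le3q^t\|Z\|.$$

The second then gives $d_{k_{t+1}}(X)\le3q^t\|F\|$.

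Lemma 2 applies with $D=4\nu/q$, so $k_{t+1}\le\operatorname{tow}(t+\log^*D+3)$. Take $t=\log^*k-\log^*D-4$. If $t\ge0$, then $k_{t+1}\le\operatorname{tow}(\log^*k-1)<k$, and the claim follows. If $t<0$, it follows from (3). ∎

Next, we show that Theorem 1 is sharp, including the base $q$.

**Theorem 2** *For each $\kappa>1$ there are $c,C>0$ with the following property. For every $k\ge1$ there is a problem (1)–(2), with $A$ symmetric, $\|A\|_2\le Cm^2$, and $F\ge0$ of rank one, whose solution satisfies*

$$d_k(X)\ge c\,q^{\,\log^*k}\,\|F\|.$$

*For $\kappa\ge2$ one can take $c=c_0/\kappa$ with an absolute constant $c_0>0$.*

Let $k(\varepsilon)$ be the least rank that guarantees error at most $\varepsilon\|F\|$ for all problems (1)–(2) with $F$ of rank one. Theorems 1 and 2 give

$$\log^*k(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/q)}+O_\kappa(1).$$

Here $1/\log(1/q)\sim\sqrt\kappa/2$ for large $\kappa$. Problem (1) is unchanged when $(A,B)$ is replaced by $(A+\frac12I,B-\frac12I)$. So the examples also belong to the commuting positive definite setting of [11, Theorem 4].

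The example is a chain of levels. At each level, $A$ and the constraint turn a family of nearly orthogonal vectors into an identity block. Then $B$ combines the columns of this block into an exponentially larger family for the next level, and the amplitude drops by a factor close to $q$. The following lemma supplies $A$ from a sign condition.

**Lemma 3** *Let $B$ satisfy (2), and let $A_0$ be symmetric positive semidefinite. Suppose that $\widehat X\ge0$ and $A_0\widehat X+\widehat XB+G=F_0$, where $G^\top\widehat X$ has positive diagonal and nonpositive off-diagonal entries. Denote*

$$\Delta=\operatorname{diag}(G^\top\widehat X)^{1/2},\qquad E=\Delta^{-1}G^\top,$$

*and, for $\delta>0$,*

$$A=\begin{bmatrix}A_0&0\\0&0\end{bmatrix}+\begin{bmatrix}E^\top\\ \delta^{-1}I\end{bmatrix}\begin{bmatrix}E&\delta^{-1}I\end{bmatrix},\qquad F=\begin{bmatrix}F_0\\0\end{bmatrix}.$$

*Then the solution of (1) satisfies $d_k(X)\ge d_k(\widehat X)-\delta\kappa\|E\|\,\|\widehat X\|$ for all $k$.*

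*Proof.* Write $E\widehat X=\Delta-Y$. Then $Y\ge0$ has zero diagonal, and $\|Y\|\le\|E\|\|\widehat X\|$. For $\widetilde X=\begin{bmatrix}\widehat X\\ \delta Y\end{bmatrix}\ge0$ we have $\begin{bmatrix}E&\delta^{-1}I\end{bmatrix}\widetilde X=\Delta$. Hence

$$A\widetilde X+\widetilde XB-\begin{bmatrix}F_0\\ \delta YB\end{bmatrix}=\begin{bmatrix}0\\ \delta^{-1}\Delta\end{bmatrix}.$$

The right-hand side is nonnegative and orthogonal to $\widetilde X$. So $\widetilde X$ solves (1) for data within $\delta\kappa\|Y\|$ of $F$. Apply (3). ∎

*Proof of Theorem 2.* Put $\ell=\log^*k+1$. Below, $\mathbf1$ denotes an all-ones vector and $e_w$ a coordinate vector.

**Step 1: the levels.** Denote

$$p_0=2,\qquad p_1=2^{48},\qquad h_t=\sqrt{p_t},\quad p_{t+1}=p_t^{\,h_t/2}\quad(t\ge1),\qquad \eta_t=4^{-t-5}.$$

For $t\ge1$, each $p_t$ is a power of 4. Moreover $h_{t+1}\ge2^{h_t}$, so $h_t\ge\operatorname{tow}(t)$. Since $p_{t+1}\ge p_t^4$, we also have

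$$p_{t-1}/\sqrt{p_t}\le\eta_t\qquad(t\ge1). \tag{5}$$

Let $J_0=\{0,\dots,p_1^2-1\}$. For $t\ge1$, let $J_t$ be the set of polynomials of degree less than $h_t$ over the field $\mathbb F_{p_t}$. We regard these sets as disjoint. Their sizes are $N_t=p_{t+1}^2$, so we can identify $J_{t-1}$ with the plane $\mathbb F_{p_t}^2$ by any bijection.

For $w\in J_t$, $t\ge1$, let $c_w\in\mathbf R^{J_{t-1}}$ be $p_t^{-1/2}$ times the indicator of the graph of $w$. Let $C_t$ be the matrix with these columns. Two distinct graphs share fewer than $h_t$ points. Thus

$$\|c_w\|=1,\qquad 0\le c_w\le\eta_t\mathbf1,\qquad \langle c_w,c_{w'}\rangle\le\eta_t\quad(w\ne w'\in J_t). \tag{6}$$

The row sums of $C_t$ are constant, and so are its column sums. Counting the polynomials through two given points yields

$$(p_t/p_{t+1})^2\,C_tC_t^\top=I-\Pi_{t-1}+p_t^{-1}\mathbf1\mathbf1^\top . \tag{7}$$

Here $\Pi_{t-1}$ is the orthogonal projection that averages over points with the same abscissa. Its columns have norm $p_t^{-1/2}$.

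For $t\ge1$, let $P_t$ be the orthogonal projection of $\mathbf R^{J_t}$ onto the row space of $C_t$. Translations of $J_t$ permute the rows of $C_t$, so $P_t$ has constant diagonal. Its rank is at most $p_t^2$.

For $w\in J_0$ put $\varphi_w=2\pi w/N_0$. Let $P_0$ project orthogonally onto

$$U=\operatorname{span}\{\mathbf1,\ (\cos\varphi_w)_w,\ (\sin\varphi_w)_w\}.$$

Its diagonal entries equal $3/N_0$. Hence, for all $t\ge0$ and $w\in J_t$,

$$P_t\mathbf1=\mathbf1,\qquad \|P_te_w\|\le p_t/p_{t+1}. \tag{8}$$

For $t\ge1$, the vector $c_w$ has $p_t$ nonzero entries, each equal to $p_t^{-1/2}$. So (5) and (8) give

$$\|P_{t-1}c_w\|\le p_{t-1}/\sqrt{p_t}\le\eta_t. \tag{9}$$

**Step 2: the matrix $B$.** For $1\le t\le\ell$, denote

$$M_t=(p_t/p_{t+1})(I-P_{t-1})C_t .$$

Then $M_t=(I-P_{t-1})M_tP_t$, $M_t\mathbf1=0$ and $\mathbf1^\top M_t=0$. By (7), $\|M_t\|_2\le1$.

Let $S$ be the symmetric block tridiagonal matrix on $J_0\cup\dots\cup J_\ell$ with zero diagonal blocks and $S_{t-1,t}=M_t$. The subspaces $\operatorname{ran}(I-P_{t-1})\oplus\operatorname{ran}P_t$, $1\le t\le\ell$, are mutually orthogonal and invariant under $S$. On their orthogonal complement, which contains $U$, the matrix $S$ vanishes. Therefore $\|S\|_2\le1$.

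Put

$$\beta=\frac{\kappa+1}2,\qquad \theta=\frac{\kappa-1}{\kappa+1}=\frac{2q}{1+q^2}.$$

Choose a symmetric matrix $S_0=P_0S_0P_0$ with $\|S_0\|_2\le\min(\theta,1/N_0)$. We require that its restriction to $U$ have three distinct eigenvalues and no eigenvector orthogonal to $\mathbf1$. Extend $S_0$ by zero and set

$$B=\beta(I-\theta S-S_0).$$

Since $S$ vanishes on $U$ and $S_0$ vanishes on $U^\perp$, we have $\|\theta S+S_0\|_2\le\theta$. Thus $\operatorname{spec}(B)\subset[1,\kappa]$.

**Step 3: the main rows.** Index these rows by $\{*\}\cup J_0\cup\dots\cup J_{\ell-1}$, where $*$ is one extra index. Denote

$$a_t=q^t(1+4^{-t}),\qquad \tau_t=2^{-t-1},\qquad \xi_w=\tau_te_*+c_w+e_w\quad(w\in J_t).$$

The term $c_w$ is omitted for $t=0$, and $e_w$ is omitted for $t=\ell$. Note that $\xi_w\ge0$ and $\|\xi_w\|\le3/2$.

Let $X'$ have the columns $(a_t/p_{t+1})\xi_w$, and let $X'_t$ be its block of columns $J_t$. Put $G'=-X'B$. Its corresponding block is

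$$G'_t=-\beta\big(X'_t-\theta X'_{t-1}M_t-\theta X'_{t+1}M_{t+1}^\top\big).$$

Terms with indices outside $0,\dots,\ell$ are absent, and for $t=0$ there is an extra term $\beta X'_0S_0$. We evaluate these terms in turn.

Since $\mathbf1^\top M_t=0$ and $C_{t-1}(I-P_{t-1})=0$, only the identity block of $X'_{t-1}$ contributes to $X'_{t-1}M_t$. Thus

$$X'_{t-1}M_t=\frac{a_{t-1}}{p_{t+1}}(I-P_{t-1})C_t ,$$

placed in the rows $J_{t-1}$. By (9), column $w$ of $(I-P_{t-1})C_t$ is within $\eta_t$ of $c_w$.

From $M_{t+1}\mathbf1=0$ and (7) we get

$$X'_{t+1}M_{t+1}^\top=\frac{a_{t+1}}{p_{t+1}}\Big[(I-\Pi_t)(I-P_t)+\frac{p_{t+1}}{p_{t+2}}M_{t+1}^\top\Big].$$

The first term in the bracket lies in the rows $J_t$. The second lies in the rows $J_{t+1}$ and is absent if $t+1=\ell$. By (5) and (8), column $w$ of the bracket differs from $e_w$ by at most

$$p_{t+1}^{-1/2}+p_t/p_{t+1}+p_{t+1}/p_{t+2}\le3\eta_{t+1}\le\eta_t .$$

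Lastly, each column of $(p_1/a_0)X'_0S_0$ has norm at most $(1+\tau_0p_1)/N_0\le\eta_0$.

We have $1\le\theta a_{t-1}/a_t\le4$ and $0\le\theta a_{t+1}/a_t\le1$. It follows that column $w\in J_t$ of $G'$ equals $\beta(a_t/p_{t+1})\gamma_w$, where

$$\gamma_w=\alpha_tc_w-\alpha'_te_w-\tau_te_*+\zeta_w,\qquad \|\zeta_w\|\le5\eta_t, \tag{10}$$

$$\alpha_t=\theta a_{t-1}/a_t-1\in[0,3],\qquad \alpha'_t=1-\theta a_{t+1}/a_t\in[0,1].$$

The same terms are omitted as in $\xi_w$. The vector $\gamma_w$ is supported on $\{*\}\cup J_{t-1}\cup J_t\cup J_{t+1}$, and $\|\gamma_w\|\le5$.

We now check signs. Since $\theta(q+q^{-1})=2$, for $t\ge1$ we have

$$\alpha_t-\alpha'_t=\frac{(q/4)^t}{a_t}\Big(\theta\Big(\frac4q+\frac q4\Big)-2\Big)=\frac{4^{-t}}{1+4^{-t}}\cdot\frac{6-\frac32q^2}{1+q^2}\ge4^{-t}.$$

Hence, for $w\in J_t$ with $1\le t\le\ell$,

$$\langle\gamma_w,\xi_w\rangle\ge4^{-t}-\tau_t^2-8\eta_t\ge\tfrac12\,4^{-t}. \tag{11}$$

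Now let $w\in J_t$ and $w'\in J_s$ be distinct, with $s,t\ge0$. By (6), $\langle c_w,\xi_{w'}\rangle\le\eta_t$ whenever $c_w$ is present. If $s\le t+2$, then (10) gives

$$\langle\gamma_w,\xi_{w'}\rangle\le3\eta_t+8\eta_t-\tau_t\tau_s\le4^{-t}\Big(\frac{11}{1024}-\frac1{16}\Big)<0 .$$

If $s>t+2$, the two supports meet only in $*$, so $\langle\gamma_w,\xi_{w'}\rangle\le\tau_s(5\eta_t-\tau_t)<0$.

Thus all off-diagonal entries of $G'^\top X'$ are negative, and its diagonal is positive outside $J_0$. Its diagonal entries on $J_0$ have modulus at most $\beta(a_0/p_1)^2\cdot\frac{15}2\le\beta$.

**Step 4: a right-hand side of rank one.** We add three rows, supported on the columns $J_0$, to make the remaining diagonal entries positive. Put $B_0=I-S_0$ on $\mathbf R^{J_0}$. Since $S$ vanishes on $U$, we have $y^\top B=\beta y^\top B_0$ for $y\in U$, with vectors extended by zero.

Choose distinct $\rho_1,\rho_2,\rho_3>0$ so large that the vectors $y_i=(\rho_iI+B_0)^{-1}\mathbf1$ are entrywise positive. They form a basis of $U$, because their coordinates in the eigenbasis of $S_0$ form a Cauchy matrix up to nonzero scalings. Let $Y_0$ have the rows $y_i^\top$, and let $\Gamma=\operatorname{diag}(\rho_i)$. Then $\Gamma Y_0+Y_0B_0=\mathbf1_3\mathbf1^\top$.

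The matrix

$$H=\big(\cos(\varphi_w-\varphi_{w'})-\cos(\pi/N_0)\big)_{w,w'\in J_0}$$

has positive diagonal and negative off-diagonal entries, and its rows and columns lie in $U$. So $H=G_0^\top Y_0$ for a matrix $G_0$ with three rows in $U$. Let $Z_0$ solve $\Gamma Z_0+Z_0B_0=G_0$; its rows also lie in $U$.

For small $\mu>0$, the matrix $Y_1=Y_0-\mu Z_0$ is entrywise positive, and $G_0^\top Y_1$ has the same strict signs as $H$. Moreover,

$$\Gamma Y_1+Y_1B_0+\mu G_0=\mathbf1_3\mathbf1^\top .$$

Fix such a $\mu$, and choose $\lambda>0$ so that all diagonal entries of $\lambda^2\mu G_0^\top Y_1$ are at least 2. These choices depend only on $S_0$. In particular, they are independent of $\ell$ and can be the same for all $\kappa\ge2$.

Extend the three rows by zero outside $J_0$, and set

$$\widehat X=\begin{bmatrix}\lambda Y_1\\X'\end{bmatrix},\quad G=\begin{bmatrix}\beta\lambda\mu G_0\\G'\end{bmatrix},\quad A_0=\begin{bmatrix}\beta\Gamma&0\\0&0\end{bmatrix},\quad F_0=\begin{bmatrix}\beta\lambda\mathbf1_3\mathbf1_{J_0}^\top\\0\end{bmatrix}.$$

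Then $A_0\widehat X+\widehat XB+G=F_0$, and

$$G^\top\widehat X=G'^\top X'+\beta\lambda^2\mu\,G_0^\top Y_1 .$$

This matrix has the signs required by Lemma 3. Its diagonal entries on $J_0$ are at least $\beta$.

**Step 5: conclusion.** The matrix $\widehat X$ contains the block $a_{\ell-1}N_{\ell-1}^{-1/2}I$ of order $N_{\ell-1}=h_\ell^4\ge2k$. Hence $d_k(\widehat X)\ge q^{\ell-1}/\sqrt2$. Apply Lemma 3 with $\delta$ defined by $\delta\kappa\|E\|\|\widehat X\|=q^{\ell-1}/5$. We obtain

$$d_k(X)\ge\tfrac12q^{\log^*k},\qquad \|F\|=\sqrt3\,\beta\lambda p_1 .$$

This proves the lower bound, with the stated dependence of $c$ on $\kappa$.

It remains to bound $\|A\|_2$. By (11), row $w\in J_t$ of $E$ has squared norm $\beta\|\gamma_w\|^2/\langle\gamma_w,\xi_w\rangle\le50\beta4^t$ when $t\ge1$. For $t=0$ its squared norm is $O_\kappa(1)$. So $\|E\|^2=O_\kappa(4^\ell n)$. Also $\|\widehat X\|=O_\kappa(1)$, since $\sum_t a_t^2<\infty$. Therefore

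$$\|A\|_2\le\|A_0\|_2+\|E\|^2+\delta^{-2}=O_\kappa\big((4/q^2)^\ell n\big).$$

Since $m\ge n\ge\operatorname{tow}(\ell)$, this is $O_\kappa(m^2)$. ∎

We now turn to the number of iterations. Fix an integer $\Lambda\ge3$. A *$\Lambda$-stable alternating scheme of length $t$* starts from $Y_0=F$ and forms $Z_1,Y_1,\dots,Z_t,Y_t,Z_{t+1}$ by the following rules.

- Each $Z_s$ is a sum of at most $\Lambda$ terms $LY_jL'$ with $j<s$, where the products $\|L\|_2\|L'\|_2$ add up to at most $\Lambda$.
- Each $Y_s$ is obtained by applying one positively homogeneous nonexpansive map to all columns of $Z_s$, or one such map to all rows.

The output is $Z_{t+1}$. All multipliers and maps may depend on $A$, $B$ and $F$ in any way.

Algorithm 1 is 3-stable. Started from zero, the projection method of [11] is 5-stable for step sizes at most $2/(\|A\|_2+\|B\|_2)$. So is the Lin–Cryer iteration for symmetric $A$ with the shifts $r_j$ of [11, Theorem 4], counting each half-sweep as a step. Indeed, those shifts satisfy $r_j\ge1$, $\|A-r_jI\|_2\le r_j$ and $\|B-r_jI\|_2\le r_j$. The Lin–Cryer iteration with arbitrary smaller shifts is not covered.

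**Theorem 3** *Fix $\kappa>1$ and $\Lambda\ge3$. There is $c>0$ such that, for every sufficiently large $t$, one of the problems of Theorem 2 has the following property: every $\Lambda$-stable alternating scheme of length $t$ has error*

$$\|X-Z_{t+1}\|\ge c\,q^{\,t+\log^*t}\,\|F\| .$$

*Proof.* Put $\delta=(q/(2\Lambda))^{3t}$, $D=(3/\delta)^\Lambda$, $k_0=1$ and $k_s=\lfloor D^{k_{s-1}}\rfloor$. The norms of $Z_s$ and $Y_s$ are at most $\Lambda^s\|F\|$.

We claim that $d_{k_s}(Y_s)\le s\delta\Lambda^s\|F\|$. This holds for $s=0$, since $F$ has rank one. If it holds for all indices below $s$, then

$$d_{\Lambda k_{s-1}}(Z_s)\le(s-1)\delta\Lambda^s\|F\|,$$

and Lemma 1 or its transpose gives the claim for $s$. The same estimate for the output reads

$$d_{\Lambda k_t}(Z_{t+1})\le t\delta\Lambda^{t+1}\|F\|\le q^{3t}\|F\| .$$

For large $t$ we have $D\le2^{2^t}$, so $\log^*D\le\log^*t+2$. By Lemma 2,

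$$\Lambda k_t\le k_{t+1}\le k:=\operatorname{tow}(t+\log^*t+5).$$

Take the problem of Theorem 2 for this $k$, and let $c'$ be the constant of that theorem. Then

$$\|X-Z_{t+1}\|\ge d_k(X)-d_k(Z_{t+1})\ge\big(c'q^{\,t+\log^*t+5}-q^{3t}\big)\|F\| .$$

The last term is negligible for large $t$. ∎

So the error bound $q^t\|F\|$ of Algorithm 1 is optimal in this class, up to a factor $O(q^{-\log^*t})$.

Finally, we show that exponential decay is not restored by bounding $A$ as well. Recall that an $H_+$-matrix has positive diagonal, and its comparison matrix is a nonsingular $M$-matrix. The next examples satisfy the matrix hypotheses of both Theorem 2 and Theorem 4 of [11].

**Theorem 4** *For each $\kappa>1$ there is $c>0$ with the following property. For every $k\ge2$ there is a problem (1), in which $B=A$ is a symmetric $H_+$-matrix with spectrum in $[1,\kappa]$ and $F$ is symmetric positive semidefinite of rank one, such that*

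$$\sigma_k(X)\ge c\,k^{-1/2}(\log k)^{-38}\,\|F\| .$$

By (3), $\sigma_k(X)\le k^{-1/2}\|F\|$ always holds. Since $d_k(X)\ge\sqrt k\,\sigma_{2k}(X)$, Theorem 4 also shows that rank $\exp(c'\varepsilon^{-1/38})$ can be necessary for error $\varepsilon\|F\|$ when $\varepsilon$ is small, with $c'=c'(\kappa)>0$.

*Proof.* Let $h$ be the least positive even integer with $\binom{2h}h\ge2k$. Then $h=O(\log k)$ and $4^h=O(hk)$. Put $n_0=2h+2$ and $N=16n_0+2$. We write $(\cdot)_+$ for the entrywise positive part.

**Step 1: a matrix with a flat spectrum.** Denote

$$\Omega=2^{-n_0}(z^\top z')_{z,z'\in\{\pm1\}^{n_0}} .$$

The eigenvalues of $2\Omega_+$ are the Walsh coefficients of $\psi(z)=2(\sum_iz_i)_+$. Averaging $z_1z_2\psi(z)$ over $z_1,z_2$ gives the indicator of $\sum_{i\ge3}z_i=0$. So, for a set consisting of $1$, $2$ and $h$ further indices, the Walsh coefficient is $4^{-h}$ times the coefficient of $x^h$ in $(1-x)^h(1+x)^h$. It follows that $2\Omega_+$ has at least $\binom{2h}h$ singular values equal to

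$$\sigma:=4^{-h}\binom h{h/2}\ge\frac{2^{-h}}{h+1}. \tag{12}$$

**Step 2: a nonnegative factorization.** Let $Q=((i-j+1)_+)_{i,j=1}^N$. Its inverse is lower triangular Toeplitz with first column $(1,-2,1,0,\dots,0)^\top$.

The matrix $\Omega$ is a sum of $n_0$ outer products of unit vectors. Splitting these vectors into positive and negative parts gives

$$\Omega=\sum_{i=1}^{4n_0}\pm f_ig_i^\top,\qquad f_i,g_i\ge0,\qquad \|f_i\|,\|g_i\|\le1 .$$

Define $V_1$ with $N$ columns and $V_2$ with $N$ rows as follows. Row $4i$ of $V_2$ is $g_i^\top$. For a plus sign, column $4i$ of $V_1$ is $f_i$. For a minus sign, column $4i+1$ of $V_1$ is $f_i/2$. All other entries are zero. Then $V_1,V_2\ge0$ and $V_1Q^{-1}V_2=\Omega$.

Let $x=(1,2,\dots,N)^\top$. We have $Q^{-1}x=e_1$, and $\mathbf1^\top Q^{-1}$ vanishes outside its last two entries. Therefore

$$V_1Q^{-1}x=0,\qquad \mathbf1^\top Q^{-1}V_2=0. \tag{13}$$

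**Step 3: the problem.** We use three blocks, numbered $0,1,2$, of sizes $1$, $N$ and $2^{n_0}$. Denote

$$A_1=-\mathbf1,\qquad B_1=(x-\mathbf1)^\top,\qquad A_2=V_1Q^{-1},\qquad B_2=Q^{-1}V_2,$$

$$u_0=v_0=1,\qquad u_1=x+\mathbf1,\qquad v_1=2\cdot\mathbf1-x,\qquad u_2=v_2=0 .$$

Let $M\ge1$ bound the Frobenius norms of all these matrices and vectors. We can take $M=O(h^{3/2})$.

Let $T_A$ and $T_B$ be symmetric block tridiagonal with zero diagonal blocks. The subdiagonal blocks of $T_A$ are $A_1,A_2$, and the superdiagonal blocks of $T_B$ are $B_1,B_2$. For $0<\delta\le1/(8M)$, put

$$A=\tfrac12I-\delta T_A,\qquad B=\tfrac12I-\delta T_B,\qquad F=uv^\top,\qquad u=(\delta^su_s)_s,\quad v=(\delta^tv_t)_t .$$

Then (1) is equivalent to $X=(F+\delta T_AX+\delta XT_B)_+$. Write the blocks of $X$ as $\delta^{s+t}Y_{st}$. Omitting terms with indices out of range, we obtain

$$Y_{st}=\Big(u_sv_t^\top+A_sY_{s-1,t}+Y_{s,t-1}B_t+\delta^2\big(A_{s+1}^\top Y_{s+1,t}+Y_{s,t+1}B_{t+1}^\top\big)\Big)_+ . \tag{14}$$

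For $\delta=0$, (14) is an explicit recursion. Using (13), we find its solution

$$(Y^0_{st})=\begin{bmatrix}1&\mathbf1^\top&0\\ x&Q&V_2\\ 0&V_1&2\Omega_+\end{bmatrix}.$$

Let $y$ be the largest norm of a block of $Y^0$. The recursion gives $y=O(M^6)$. Let $\epsilon_j=\max_{s+t=j}\|Y_{st}-Y^0_{st}\|$, $\epsilon_{-1}=0$ and $\epsilon=\max_j\epsilon_j$. By (14),

$$\epsilon_j\le2M\epsilon_{j-1}+2M\delta^2(y+\epsilon)\qquad(0\le j\le4).$$

Hence $\epsilon\le5(2M)^5\delta^2(y+\epsilon)$. Take $\delta=c_1h^{-9}$ with $c_1>0$ small. Then $\epsilon=O(M^{11}\delta^2)=O(c_1^2h^{-3/2})$.

Suppose that $\sigma_k(Y_{22})<\sigma/2$. Mirsky's inequality $\sum_j(\sigma_j(Y)-\sigma_j(Y'))^2\le\|Y-Y'\|^2$, together with (12) and $k\le\frac12\binom{2h}h$, gives

$$\epsilon^2\ge\frac12\binom{2h}h\frac{\sigma^2}4\ge\frac1{8(2h+1)(h+1)^2}.$$

This is impossible for small $c_1$. Consequently

$$\sigma_k(X)\ge\delta^4\sigma/2\ge c\,k^{-1/2}(\log k)^{-38}.$$

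**Step 4: symmetrization.** Replace both coefficients by $\operatorname{diag}(A,B)$, and replace $F$ by $\binom uv\binom uv^{\!\top}$. The new problem splits into four blocks, one of which is the problem of Step 3. So the $k$th singular value of the solution does not decrease.

Since $\|T_A\|,\|T_B\|\le2M$, the new coefficient and its comparison matrix both have spectrum in $[\frac12-2M\delta,\frac12+2M\delta]$. In particular, the coefficient is an $H_+$-matrix. Divide it and the right-hand side by $\frac12-2M\delta$, which leaves the solution unchanged. If $c_1$ is small enough in terms of $\kappa$, the spectrum then lies in $[1,\kappa]$, and the right-hand side has norm $O(1)$. ∎

These are asymptotic worst-case results, and the examples do not come from discretized differential operators. They leave open better bounds for special coefficients such as the five-point Laplacian. When both spectra lie in a fixed interval, Theorems 1 and 4 place the worst-case rank between $\exp(c'\varepsilon^{-1/38})$ and a tower, and we have not determined its exact growth in that case.
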